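# Mirror Descent for Connected Subgraph Detection: An Elementary Convergence Proof under a Gradient Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained convergence proof for the mirror descent algorithm of Aksoylar, Orecchia and Saligrama for connected subgraph detection, with misprints in its pseudocode corrected. Under the gradient bound on which their analysis rests, $\lceil 12\log n/(\delta^2\epsilon^2)\rceil$ iterations give $\epsilon$-optimal primal and dual solutions of their SDP with margin $\delta$. The proof sums one scalar Taylor inequality over two eigenbases. It needs no Golden–Thompson inequality, matrix entropy or matrix calculus. The gradient bound was claimed for all graphs, but it can fail, and on a star the algorithm can need $\Omega(n)$ iterations. We give a degree condition that implies the bound. We also change the penalty so that the bound holds on every connected graph, for conductance parameter $\gamma\le\sqrt2$.

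## 1. Introduction

We study the search for a connected set of vertices carrying an unusually strong signal, such as a group of neighboring counties during an outbreak. Following earlier work on linear matrix inequalities for connectivity (Qian & Saligrama, 2014), Aksoylar et al. (2017), henceforth AOS, relaxed this problem to a semidefinite program (SDP) and solved it by mirror descent. We take their main theorem to be the guarantee for this method, AOS Theorem 4.2. It asserts that the algorithm reaches additive error $\epsilon$ in $O(\log n/(\delta^2\epsilon^2))$ iterations.

**Related work and contributions:** The algorithm is a form of matrix multiplicative weights, and the difficulty in analyzing it is that successive gradients do not commute. We know of three standard ways to handle this.

- AOS invoke the general mirror descent theorem (Ben-Tal & Nemirovski, 2015), which requires strong convexity of the matrix entropy in the trace norm.
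- Tsuda et al. (2005) and Arora & Kale (2007) use the Golden–Thompson inequality. The deduction is short, but the inequality carries the difficulty. Its usual proof combines the Lie product formula with an inequality for traces of long products (Forrester & Thompson, 2014). A recent proof derives it from a noncommutative binomial inequality (Kumar & Meka, 2026).
- Nesterov (2007) bounds the Hessian of $\log\operatorname{Tr}e^B$, which requires second derivatives of a matrix function. See also Carmon et al. (2019).

Our first contribution replaces these tools by Lemma 4.1, whose proof takes a few lines from the spectral theorem. We apply Taylor's formula to pairs of eigenvalues of two consecutive iterates, and let the remainder involve both iterates. The resulting Theorem 4.1 assumes only a bound on the gradients. It keeps the step size of AOS, allows every $\epsilon>0$, and controls the primal output as well as the dual value.

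Summing a scalar inequality against squared overlaps of eigenvectors is the classical proof of the generalized Klein inequality (Petz, 1994). The closest earlier result we know is the mean value trace inequality of Mackey et al. (2014, Lemma 3.4), proved in this way for use in matrix concentration. Together with Klein's inequality, it gives a version of Lemma 4.1 with weaker constants. What we add is the direct use of this device to analyze mirror descent, which we have not seen elsewhere. The passage from regret to a duality gap is standard (Freund & Schapire, 1999; Arora & Kale, 2007).

Our second contribution is a correction. AOS Lemma 4.1 claims that the normalized gradients have norm at most $2/\delta$ on every graph. We prove their theorem whenever that bound holds. We cannot prove it unconditionally, because in that form it is false (Section 5). Corollary 4.1 gives a sufficient degree condition, and a modified penalty that needs none.

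## 2. Connected Subgraph Detection

Let $G=(V,E)$ be a connected unweighted graph with $n\ge2$ vertices and a root $r$. Its degrees are $d_i$, its maximum degree is $d$, and $D=\operatorname{diag}(d_i)$. We put $\operatorname{Vol}(U)=\sum_{i\in U}d_i$ and write $G_S=(S,E_S)$ for the subgraph induced by $S$.

For symmetric matrices, $A\cdot B=\operatorname{Tr}(AB)$, $\|A\|$ is the spectral norm, and $A\ge0$ means entrywise nonnegativity. We set $\Delta_n=\{M\succeq0:\operatorname{Tr}M=1\}$ and $L_{ij}=(e_i-e_j)(e_i-e_j)^\top$.

**Scan statistics:** The data form a symmetric matrix $C$, such as the outer product of a signal with itself or an empirical covariance. A set $S\ni r$ has score $C\cdot M_S$, where $M_S=1_S1_S^\top/|S|$.

**Rooted conductance:** Connectivity is enforced through a parameter $\gamma>0$ and the requirement

$$|E(U,S\setminus U)|\ge\gamma\operatorname{Vol}(U)\qquad\text{for all }U\subseteq S\setminus\{r\}.\tag{1}$$

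Only $\gamma\le1$ admits sets other than $\{r\}$.

## 3. Relaxation

### 3.1. The Connectivity Constraint

AOS define $Q_\gamma(M)=\sum_{\{i,j\}\in E}M_{ij}L_{ij}-\frac{\gamma^2}{2}\sum_id_iM_{ii}L_{ri}$, whose quadratic form is

$$x^\top Q_\gamma(M)x=\sum_{\{i,j\}\in E}M_{ij}(x_i-x_j)^2-\frac{\gamma^2}{2}\sum_id_iM_{ii}(x_i-x_r)^2.\tag{2}$$

This form is unchanged when a constant is added to $x$. Their relaxation is

$$\max\{C\cdot M:\ M\in\Delta_n,\ M\ge0,\ Q_\gamma(M)\succeq0\}.\tag{3}$$

It is justified by the following three results, which are AOS Theorems 3.2–3.4. The convergence proof does not use them. For completeness, the appendix proves each by a short standard argument.

**Theorem 3.1.** *If $r\in S$ and (1) holds, then $Q_\gamma(M_S)\succeq0$.*

**Theorem 3.2.** *If $M\succeq0$ and $Q_\gamma(M)\succeq0$, then $\{i:M_{ii}>0\}$ induces a connected subgraph.*

**Theorem 3.3.** *Let $C\ge0$, $M\in\Delta_n$ and $m_i=\sqrt{M_{ii}}$. Then $C\cdot mm^\top\ge C\cdot M$ and $Q_\gamma(mm^\top)\succeq Q_\gamma(M)$. In particular, (3) has a rank-one optimal solution.*

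### 3.2. Primal and Dual Objectives

The algorithm solves a penalized program with margin $\delta>0$, which is equation (11) of AOS:

$$\max\{C\cdot M-s:\ M\in\Delta_n,\ s\ge0,\ Q_\gamma(M)+s\delta D\succeq0\}.\tag{4}$$

Put $N=D^{-1/2}$ and $A(M)=\delta^{-1}NQ_\gamma(M)N$. The constraint in (4) reads $A(M)+sI\succeq0$. Since $Q_\gamma(M)1_V=0$, the matrix $A(M)$ is singular, so the least feasible slack is $s=-\lambda_{\min}(A(M))\ge0$. Thus the value of (4) is

$$\mathrm{OPT}=\max_{M\in\Delta_n}F(M),\qquad F(M)=C\cdot M+\lambda_{\min}(A(M)).$$

Let $P_\gamma$ be the adjoint of $Q_\gamma$, so that $P_\gamma(Y)\cdot M=Q_\gamma(M)\cdot Y$. The matrix $P_\gamma(Y)$ has entries $\frac12L_{ij}\cdot Y$ on edges, $-\frac{\gamma^2}{2}d_i\,L_{ri}\cdot Y$ on the diagonal, and zero elsewhere. For $X\in\Delta_n$ and $Y=NXN$, the dual objective is

$$f(Y)=\lambda_{\max}\big(C+\delta^{-1}P_\gamma(Y)\big)=\max_{M\in\Delta_n}\big(C\cdot M+X\cdot A(M)\big).\tag{5}$$

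It is convex, being a maximum of affine functions. Since $X\cdot A(M)\ge\lambda_{\min}(A(M))$, we have $f(Y)\ge\mathrm{OPT}$.

**A grounded penalty:** We also allow a second choice of $N$, namely $D^{-1/2}$ with its $(r,r)$ entry set to zero. We define $A$, $F$, $\mathrm{OPT}$ and $f$ by the same formulas. By the shift invariance of (2), this choice replaces $D$ in (4) by the star Laplacian $\sum_id_iL_{ri}$. For both choices, the penalty vanishes exactly when $Q_\gamma(M)\succeq0$, so $\mathrm{OPT}$ is at least the value of (3).

## 4. Mirror Descent on SDPs

As in the theorem of AOS, eigenvectors and exponentials are computed exactly.

**Algorithm 1** Mirror descent

> **Input:** $C,r,\gamma,\delta,\epsilon,L,T$. Set $\eta=\epsilon/L^2$ and $B_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Set $X_t=e^{B_{t-1}}/\operatorname{Tr}e^{B_{t-1}}$ and $Y_t=NX_tN$.
> 2. Set $M_t=v_tv_t^\top$, where $v_t$ is a top unit eigenvector of $C+\delta^{-1}P_\gamma(Y_t)$.
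> 3. Set $B_t=B_{t-1}-\eta A(M_t)$.
>
> **Output:** $\hat M=\frac1T\sum_tM_t$ and $\hat Y=\frac1T\sum_tY_t$.

If $C\ge0$, the matrix in step 2 has nonnegative off-diagonal entries. Taking entrywise absolute values of $v_t$ then cannot lower its Rayleigh quotient. In this case we choose $v_t\ge0$, which gives $M_t\ge0$ and $\hat M\ge0$.

With $N=D^{-1/2}$, this is the algorithm of AOS with three misprints corrected:

- We keep the factor $1/\delta$ in step 2, as their derivation does.
- We use the exact adjoint $P_\gamma$. Their formula has $\gamma$ in place of $\gamma^2/2$.
- We include the outer factors $N$ in step 1, which map $\Delta_n$ onto their dual domain $\{Y\succeq0:D\cdot Y=1\}$.

The next lemma is the only place where we must deal with noncommutativity.

**Lemma 4.1.** *Let $B,H$ be symmetric with $\|H\|\le\rho\le2$. Put $Z=\operatorname{Tr}e^B$, $Z'=\operatorname{Tr}e^{B+H}$ and $X=e^B/Z$. Then*

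$$Z'\le Z\exp\big(X\cdot H+\tfrac23\rho^2\big).$$

*Proof.* For all real $a,b$, Taylor's formula and convexity of the exponential give

$$e^b-e^a-e^a(b-a)=(b-a)^2\int_0^1(1-\theta)\,e^{(1-\theta)a+\theta b}\,d\theta\le(b-a)^2\Big(\frac{e^a}{3}+\frac{e^b}{6}\Big).$$

Take orthonormal eigenbases with $Bu_i=a_iu_i$ and $(B+H)w_j=b_jw_j$, and put $c_{ij}=u_i^\top w_j$. Then $(b_j-a_i)c_{ij}=u_i^\top Hw_j$. Multiplying the scalar inequality for $(a_i,b_j)$ by $c_{ij}^2$ therefore gives

$$(e^{b_j}-e^{a_i})\,c_{ij}^2-e^{a_i}c_{ij}\,u_i^\top Hw_j\le(u_i^\top Hw_j)^2\Big(\frac{e^{a_i}}3+\frac{e^{b_j}}6\Big).$$

Sum over $i$ and $j$. On the left, the rows and columns of $(c_{ij}^2)$ sum to $1$, and $\sum_jc_{ij}w_j=u_i$. On the right, $\sum_j(u_i^\top Hw_j)^2=\|Hu_i\|^2\le\rho^2$, and likewise $\sum_i(u_i^\top Hw_j)^2=\|Hw_j\|^2\le\rho^2$. Hence

$$Z'-Z-Z\,(X\cdot H)\le\rho^2\Big(\frac Z3+\frac{Z'}6\Big).$$

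Rearranging and using $1+y\le e^y$, we get $(1-\rho^2/6)Z'\le Z\exp(X\cdot H+\rho^2/3)$. Finally, $1-\rho^2/6\ge e^{-\rho^2/3}$. Indeed, $1-y\ge e^{-2y}$ holds at both ends of $[0,\frac23]$, and hence throughout by convexity. ∎

**Theorem 4.1.** *Let $C$ be symmetric, let $\gamma,\delta,\epsilon,L>0$, and take either choice of $N$. Suppose that $\|A(M_t)\|\le L$ for all $t$ and that $T\ge3L^2\log n/\epsilon^2$. Then Algorithm 1 satisfies*

$$f(\hat Y)-\epsilon\le F(\hat M)\le\mathrm{OPT}\le f(\hat Y).$$

*In particular, $\hat M$ and $\hat Y$ are $\epsilon$-optimal for the primal and the dual.*

*Proof.* We first show that

$$\frac1T\sum_tX_t\cdot A(M_t)\le\lambda_{\min}(A(\hat M))+\epsilon.\tag{6}$$

If $\epsilon>2L$, this holds because both the average and the eigenvalue lie in $[-L,L]$. Otherwise, Lemma 4.1 applies at every step with $\rho=\eta L\le2$. Since $\operatorname{Tr}e^{B_0}=n$ and $B_T=-\eta TA(\hat M)$,

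$$e^{-\eta T\lambda_{\min}(A(\hat M))}\le\operatorname{Tr}e^{B_T}\le n\exp\Big(-\eta\sum_tX_t\cdot A(M_t)+\tfrac23T\eta^2L^2\Big).$$

Take logarithms and divide by $\eta T$. This gives (6), because $\frac{\log n}{\eta T}+\frac23\eta L^2\le\frac\epsilon3+\frac{2\epsilon}3$.

By step 2, $M_t$ attains the maximum in (5), so $f(Y_t)=C\cdot M_t+X_t\cdot A(M_t)$. Adding $C\cdot\hat M$ to both sides of (6) and using convexity of $f$ gives

$$f(\hat Y)\le\frac1T\sum_tf(Y_t)\le F(\hat M)+\epsilon.$$

The other two inequalities follow from the definition of $\mathrm{OPT}$ and from (5). ∎

For $N=D^{-1/2}$, the matrix $A(M_t)$ is the normalized gradient of AOS, so the hypothesis with $L=2/\delta$ is the bound asserted in their Lemma 4.1. The next lemma, proved in the appendix, gives a bound that is always valid.

**Lemma 4.2.** *Put $\kappa=\frac{\gamma^2}{2}(1+d/d_r)$ for $N=D^{-1/2}$, and $\kappa=\gamma^2/2$ for the grounded penalty. Every $M\in\Delta_n$ satisfies $\|A(M)\|\le(1+\kappa)/\delta$. If also $M\ge0$, then $\|A(M)\|\le\max(1,\kappa)/\delta$.*

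Thus Theorem 4.1 applies to every instance with $L=(1+\kappa)/\delta$. Taking $L=2/\delta$ gives the rate claimed by AOS.

**Corollary 4.1.** *Run Algorithm 1 with $L=2/\delta$ and $T=\lceil12\log n/(\delta^2\epsilon^2)\rceil$. Its outputs are $\epsilon$-optimal in each of the following cases.*

1. *For program (4), whenever the gradient bound $\|A(M_t)\|\le2/\delta$ holds for all $t$.*
2. *For program (4), if $\gamma^2(1+d/d_r)\le2$, or if $C\ge0$ and $\gamma^2(1+d/d_r)\le4$.*
3. *For the grounded penalty, on every connected graph and for every root, if $\gamma\le\sqrt2$.*

## 5. A Hard Instance

We now show that program (4) does require an assumption.

**Theorem 5.1.** *Let $G$ be a star on $n\ge3$ vertices with center $c$, rooted at a leaf $r$. Let $C=8e_ce_c^\top$, $\gamma=\delta=1$ and $N=D^{-1/2}$. For any step size, the output $\hat M$ of Algorithm 1 is $\frac14$-optimal for (4) only if $T\ge(n-1)/35$.*

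*Proof.* The matrix $Y_1=D^{-1}/n$ is diagonal with entries at most $1/n$, so $0\le L_{ij}\cdot Y_1\le2/n$. There are $n-1$ edges, and the off-diagonal entries of $M_1$ are at most $\frac12$ in absolute value. It follows that

$$P_\gamma(Y_1)\cdot M_1\le2,\qquad P_\gamma(Y_1)_{cc}\ge-2.$$

Comparing $M_1$ with $e_ce_c^\top$ in step 2 gives $8(M_1)_{cc}+2\ge8-2$. Hence $(M_1)_{cc}\ge\frac12$ and $\hat M_{cc}\ge1/(2T)$. Since $d_r=1$,

$$F(\hat M)\le8+Q_\gamma(\hat M)_{rr}\le8+\hat M_{rc}-\frac{n-1}{2}\hat M_{cc}\le\frac{17}2-\frac{n-1}{4T}.$$

On the other hand, $\mathrm{OPT}\ge F(e_re_r^\top)=0$. So $\frac14$-optimality forces $(n-1)/(4T)\le35/4$. ∎

The proof uses only the first iterate. Its estimates also hold for the initialization $I/\operatorname{Tr}D$ and the formula for $P_\gamma$ printed in AOS, so the failure is not caused by our corrections. The cause is that the root's entry in the first gradient is at most $\frac12-\frac{n-1}4$, which violates the bound $2/\delta$ for large $n$. The grounded penalty removes the root's row and column.

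## References

Aksoylar, C., Orecchia, L., and Saligrama, V. Connected subgraph detection with mirror descent on SDPs. In *ICML*, PMLR 70:51–59, 2017.

Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. In *STOC*, 2007.

Ben-Tal, A. and Nemirovski, A. *Lectures on Modern Convex Optimization*. Lecture notes, 2015.

Carmon, Y., Duchi, J. C., Sidford, A., and Tian, K. A rank-1 sketch for matrix multiplicative weights. arXiv:1903.02675, 2019.

Chung, F. R. K. *Spectral Graph Theory*. American Mathematical Society, 1997.

Forrester, P. J. and Thompson, C. J. The Golden–Thompson inequality: historical aspects and random matrix applications. arXiv:1408.2008, 2014.

Freund, Y. and Schapire, R. E. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

Kumar, R. and Meka, R. A non-commutative binomial theorem, extensions, and applications. arXiv:2611.33774, 2026.

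Mackey, L., Jordan, M. I., Chen, R. Y., Farrell, B., and Tropp, J. A. Matrix concentration inequalities via the method of exchangeable pairs. *Annals of Probability*, 42(3):906–945, 2014.

Nesterov, Y. Smoothing technique and its applications in semidefinite optimization. *Mathematical Programming*, 110:245–259, 2007.

Petz, D. A survey of certain trace inequalities. *Banach Center Publications*, 30:287–298, 1994.

Qian, J. and Saligrama, V. Efficient minimax signal detection on graphs. In *NIPS*, 2014.

Tsuda, K., Rätsch, G., and Warmuth, M. K. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR*, 6:995–1018, 2005.

## Appendix

**Proof of Theorem 3.1.** This is the usual level-set proof of Cheeger's inequality (Chung, 1997). By shift invariance, assume $x_r=0$. For $\tau\ge0$, the set $\{i\in S:x_i^2>\tau\}$ avoids $r$. Applying (1) to it and integrating over $\tau$ gives

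$$\sum_{\{i,j\}\in E_S}|x_i^2-x_j^2|\ge\gamma\sum_{i\in S}d_ix_i^2.$$

Expanding $(|a-b|-\frac\gamma2|a+b|)^2\ge0$ and using $(a+b)^2\le2(a^2+b^2)$ shows that

$$(a-b)^2\ge\gamma|a^2-b^2|-\tfrac{\gamma^2}2(a^2+b^2).$$

Summing over the edges of $G_S$ yields $\sum_{E_S}(x_i-x_j)^2\ge(\gamma^2-\frac{\gamma^2}2)\sum_{i\in S}d_ix_i^2$. By (2), this is the claim. ∎

**Proof of Theorem 3.2.** Suppose that a component $U$ of the induced subgraph omits $r$. Every edge $\{i,j\}$ with $i\in U$ and $j\notin U$ has $M_{jj}=0$, and hence $M_{ij}=0$. Taking $x=1_U$ in (2) gives $-\frac{\gamma^2}2\sum_{i\in U}d_iM_{ii}<0$, a contradiction. So every component contains $r$. ∎

**Proof of Theorem 3.3.** Since $M\succeq0$, we have $M_{ij}\le m_im_j$, with equality on the diagonal. Replacing $M$ by $mm^\top$ thus preserves the trace and the second sum in (2), and cannot decrease $C\cdot M$ or the first sum. The feasible set of (3) is compact and contains $e_re_r^\top$, so an optimum exists. Apply the replacement to it. ∎

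**Proof of Lemma 4.2.** Let $z$ be a unit vector and $x=Nz$, so that $\sum_id_ix_i^2\le1$ and $\delta\,z^\top A(M)z=x^\top Q_\gamma(M)x$. Write (2) as $\sigma_1-\sigma_2$.

For $i\ne j$ we have $|M_{ij}|\le\frac12(M_{ii}+M_{jj})\le\frac12$. Therefore $|\sigma_1|\le\sum_{\{i,j\}\in E}(x_i^2+x_j^2)\le1$. If $M\ge0$, then also $\sigma_1\ge0$.

The term $\sigma_2$ is $\gamma^2/2$ times a convex combination of the numbers $d_i(x_i-x_r)^2$. In the grounded case $x_r=0$, so each of them is at most $1$. Otherwise, for $i\ne r$, Cauchy–Schwarz gives

$$d_i(x_i-x_r)^2\le d_i\Big(\frac1{d_i}+\frac1{d_r}\Big)(d_ix_i^2+d_rx_r^2)\le1+\frac d{d_r}.$$

In both cases $0\le\sigma_2\le\kappa$, and the two bounds follow. ∎
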